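# Distributed Event-Based Learning with a Number of Events Independent of the Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ agents that minimize a sum of convex functions of $n$ variables by sending subgradients to a broadcasting server. We give a randomized event-based protocol that uses $O(n\delta^{-2}\log^4(1/\varepsilon))$ transmissions in total, in expectation. Up to an error $\varepsilon$, its output minimizes a weighted sum of the local objectives in which every agent has a weight in $[1-\delta,1+\delta]$, including the agents that never transmit. The bound does not depend on the number of agents, on a condition number, or on any similarity between local datasets. For nonnegative losses it yields a relative error of $O(\delta)$, even where no small coreset exists. We also show that every protocol needs $\Omega(\min\{N,n/\delta^2\})$ transmissions, and that deterministic triggers and server-side sampling each need $\Omega(N)$. The protocol tolerates random packet drops without resets and extends to weakly convex objectives.

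## 1 Introduction

In distributed learning, agents with separate datasets look for one model that minimizes the sum of their losses. Transmissions are expensive, so most large systems let a server sample a few agents at a time. This works poorly when the datasets differ, because the server does not know who holds the information that the current model lacks.

Event-based communication leaves the decision to the agents. Er, Trimpe and Muehlebach (2025) combine it with ADMM and bound the optimization error in terms of the triggering threshold. In their experiments a deterministic threshold beats a random selection of agents, and additional random triggering often helps further. Their theory does not count events. It leaves open how little communication is needed for arbitrarily heterogeneous data, and whether the advantage of randomized triggers is intrinsic.

We answer both questions for convex problems, up to logarithmic factors. The answer rests on a suitable notion of accuracy. Exact minimization can require hearing from a constant fraction of the agents. An additive tolerance, on the other hand, allows an algorithm to ignore rare features and poorly scaled directions unless it is very small. We therefore ask for a model that is optimal to very high precision once the importance of each agent has been changed by at most a fraction $\delta$. This can be achieved while almost all agents remain silent.

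**Related Work:** For smooth, strongly convex sums with condition number $\kappa$, methods that sample agents need about $N+\sqrt{N\kappa}\log(1/\varepsilon)$ gradients (Woodworth & Srebro, 2016). Lazy aggregation saves uploads when smoothness constants are uneven (Chen et al., 2018). Distributed cutting-plane methods avoid polynomial dependence on conditioning (Ghadiri et al., 2024). All these bounds grow with $N$.

Sampling in proportion to gradient norms is studied by Zhao & Zhang (2015) and Chen et al. (2022). Stochastic cutting-plane methods appear in Feldman et al. (2017) and Marsden et al. (2025). These approaches can give gradient counts that are free of $N$, but the counts are polynomial in the inverse of the additive error. Relative-error guarantees come from coresets, which need structure such as $\ell_p$ losses (Cohen & Peng, 2015) or regularization (Alishahi et al., 2026). In general, logistic regression has no coreset of strongly sublinear size (Munteanu et al., 2018). We know of no earlier bound for general convex losses that is both free of $N$ and polylogarithmic in $1/\varepsilon$.

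Our construction uses several known ideas. The server runs a soft version of the center-of-gravity method (Levin, 1965), in the tradition of probabilistic bisection (Horstein, 1963). The closest algorithm is that of Paes Leme et al. (2022), who query the mean of a log-concave density and update it multiplicatively to tolerate corrupted subgradients. Our update uses a leaky rectifier, as in noise-tolerant learning of halfspaces (Diakonikolas et al., 2019). Random triggers and competing timers appear in Han et al. (2015) and Bletsas et al. (2006). The outer loop follows the variational principle of Borwein & Preiss (1987) and recursive regularization (Allen-Zhu, 2018). Our accuracy measure is a backward error, related to proper efficiency (Geoffrion, 1968) and certified algorithms (Makarychev & Makarychev, 2020).

**Contributions:**

**(i)** We give a protocol whose expected number of events is $O(n\delta^{-2}\log^4(1/\varepsilon))$ for all convex local objectives. Each event carries one normalized subgradient.

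**(ii)** We prove that the factor $n/\delta^2$ is optimal, even if a packet may contain an entire dataset and silence may carry information.

**(iii)** We prove that deterministic protocols and server-side sampling need $\Omega(N)$ events. A threshold combined with a common triggering probability needs $\Omega(\sqrt N)$. The gain over each of these schemes is therefore unbounded.

**(iv)** We derive relative-error bounds, a nonconvex guarantee, and robustness to random packet drops without resets.

**Outline:** Sec. 2 presents the protocol and its guarantees. Sec. 3 derives a dissipation inequality for the server's state, and Sec. 4 turns it into the main result. Sec. 5 states the lower bounds. All proofs are in App. A–E.

## 2 Event-Based Learning with Randomized Triggers

We consider the problem $\min_{x\in X} f(x)$ with $f=\sum_{i=1}^N f^i$, where only agent $i$ knows $f^i$.

**Assumption 2.1.** The set $X\subset\mathbb R^n$ is compact and convex with nonempty interior. Each $f^i:X\to\mathbb R$ is continuous and convex. The server knows a number $B>0$ such that
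$$D(x,y):=\sum_{i=1}^N|f^i(x)-f^i(y)|\le B\qquad\text{for all }x,y\in X.$$

The constant $B$ sets the scale of the error, and overestimating it costs only logarithmic factors. Let $W_\delta=[1-\delta,1+\delta]^N$ and $f_w=\sum_i w^if^i$. We measure the quality of a model $y$ by
$$G_\delta(y):=\min_{w\in W_\delta}\Big(f_w(y)-\min_{x\in X}f_w(x)\Big).$$

We write $\nabla f^i(z)$ for a subgradient, $|v|_\Sigma=(v^\top\Sigma v)^{1/2}$, and
$$\psi_\gamma(t)=t+\gamma|t|.$$
For $0\le\gamma\le1$, the function $\psi_\gamma$ is convex, nondecreasing and positively homogeneous. Given $\delta,\varepsilon\in(0,1/2]$, we set
$$J=\lceil\log_2(1/\varepsilon)\rceil,\quad \alpha=\frac\delta J,\quad \gamma=\frac\alpha{24},\quad \eta=\frac\gamma{128},\quad T_j=\frac{2^{j+2}\,n(J+5)}{\eta B}.\tag{1}$$

---

**Algorithm 1: Event-Based Learning with Randomized Triggers**

Choose any $y_0\in X$. For each stage $j=1,\dots,J$:

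1. The server broadcasts the checkpoint $y_{j-1}$, and agent $i$ stores $f^i(y_{j-1})$. The server sets $p$ to the uniform density on $X$ and the time to $t=0$.
2. Until $t=T_j$, repeat:
   - The server broadcasts the mean $z$ and covariance $\Sigma$ of $p$.
   - Agent $i$ starts an independent Poisson clock with rate
   $$\sigma^i=\Big(1+\alpha\sum_{l=0}^{j-1}\operatorname{sign}\big(f^i(z)-f^i(y_l)\big)\Big)\,|\nabla f^i(z)|_\Sigma.\tag{2}$$
   - If a clock rings before time $T_j$, the first agent whose clock rings sends $d=\nabla f^i(z)/|\nabla f^i(z)|_\Sigma$. The server replaces $p$ by the density
   $$p^+(x)\propto p(x)\exp\big(-\eta\,\psi_\gamma(d^\top(x-z))\big).\tag{3}$$
3. The server sets $y_j=T_j^{-1}\int_0^{T_j}z(t)\,dt$, where $z(t)$ is the broadcast in force at time $t$.

Output $\hat z=y_J$.

---

An *event* is one packet sent by one agent. The two sides of the protocol have the following roles.

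**i) Agents:** An agent is eager to speak when its loss has a large slope over the region that the server still considers plausible. It becomes slightly more eager for each checkpoint at which it was better off than it is now. It stores only $J$ numbers.

**ii) Server:** The linear part of $\psi_\gamma$ moves the density toward models that the sender prefers. The absolute value contracts the density along $d$. This lowers the rates of agents pulling along $d$ and of agents pulling against it, so opposing agents do not keep transmitting.

Our main result is the following.

**Theorem 2.2.** *Under Assumption 2.1, the output of Alg. 1 and its total number $M$ of events satisfy*
$$\mathbb E\,G_\delta(\hat z)\le\varepsilon B,\qquad \mathbb E M\le 2^{23}\,\frac{n\,J^3(J+5)}{\delta^2}=O\Big(\frac n{\delta^2}\log^4\frac1\varepsilon\Big).$$
*The server makes at most $M+2J$ broadcasts.*

By Markov's inequality, a failure probability $\beta$ is obtained by replacing $\varepsilon$ with $\beta\varepsilon$. The backward error also controls the usual error measures. Let $x_*$ minimize $f$, and let $f_*=f(x_*)$.

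**Corollary 2.3.** *The output of Alg. 1 has the following properties.*

*(a) Let $\Gamma=f_*-\sum_i\min_Xf^i$. Then $\mathbb Ef(\hat z)-f_*\le4\delta\Gamma+2\varepsilon B$. In particular, for nonnegative losses,*
$$\mathbb Ef(\hat z)\le(1+4\delta)f_*+2\varepsilon B.$$

*(b) Suppose the $f^i$ are differentiable and their sum is $m$-strongly convex in a norm $\|\cdot\|$. Let $H=\max_{\|v\|=1}\sum_i|\nabla f^i(x_*)^\top v|$. Then*
$$\mathbb Ef(\hat z)-f_*\le 8\delta^2H^2/m+4\varepsilon B.$$

Up to logarithms, a relative error $\nu$ thus costs $n/\nu^2$ events for any nonnegative convex loss, including the logistic and hinge losses. For full-rank least squares, $f^i(x)=|A^ix-b^i|^2$, take $\|v\|^2=\sum_i|A^iv|^2$. Then $m=2$ and $H\le2\sqrt{f_*}$, so the cost falls to $n/\nu$. The algorithm needs to know none of $\Gamma$, $H$ and $m$.

Repeated calls to Alg. 1 also handle nonconvex problems.

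**Theorem 2.4.** *In Assumption 2.1, replace convexity of $f^i$ by convexity of $f^i+\frac{\ell^i}2|\cdot|^2$, where agent $i$ knows $\ell^i\ge0$. Let $\ell=\sum_i\ell^i$, let the server know $B'=2B+\ell\,(\operatorname{diam}X)^2$, and let $\delta\le1/8$. Define the stationarity measure*
$$R(y)=\min_{w\in W_{4\delta}}\Big(f_w(y)-\min_{x\in X}\big\{f_w(x)+2\ell|x-y|^2\big\}\Big).$$
*Then $K$ calls to Alg. 1, with $O(Kn\delta^{-2}\log^4(KB'/B))$ expected events in total, produce points with*
$$\frac1K\sum_{k=1}^K\mathbb ER(x_k)\le\frac{5B}K.$$

## 3 The Server Update as a Dynamical System

We first analyze one stage in a more general form. Let $h^1,\dots,h^N$ be continuous convex functions on $X$, let $h=\sum_ih^i$, and suppose that
$$D_h(x,y):=\sum_i|h^i(x)-h^i(y)|\le B_h.$$
Agent $i$ picks $g^i\in\partial h^i(z)$, fires at rate $\sigma^i=|g^i|_\Sigma$, and sends $g^i/\sigma^i$. The server starts from the uniform density and applies (3) until time $T$. We take $0<\gamma\le1/8$ and $\eta=\gamma/128$.

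The state $p$ of this jump process remains log-concave, because $\psi_\gamma$ is convex. Its mean $\mu$ and covariance $C$ need not be computed exactly. All results hold whenever
$$z\in\operatorname{int}X,\qquad|\mu-z|_{\Sigma^{-1}}\le\gamma/16,\qquad\Sigma/4\preceq C\preceq\Sigma.\tag{4}$$

Every event removes a definite amount of mass, regardless of the sender and the direction.

**Lemma 3.1.** *If $p$ is log-concave, (4) holds and $|d|_\Sigma=1$, then*
$$\int p(x)\exp\big(-\eta\psi_\gamma(d^\top(x-z))\big)\,dx\le1-\frac{\eta\gamma}{32}.$$

We use the relative entropy $\mathrm{KL}(q\|p)$ as a storage function, where $q$ is concentrated near a fixed point $u$. The firing rate cancels the normalization of the packet. Each agent therefore enters the expected drift with its full weight, however unlikely it is to speak. This gives a dissipation inequality in which the events appear as dissipation.

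**Proposition 3.2.** *For every $u\in X$ and $\theta\in(0,1]$, the number $M$ of events in the stage satisfies*
$$\frac\gamma{32}\,\mathbb EM+\mathbb E\int_0^T\Big(h(z(t))-h(u)-\gamma D_h(z(t),u)\Big)dt\le\frac n\eta\ln\frac1\theta+4\theta B_hT.\tag{5}$$

Neither $N$ nor a variance appears in (5). Heterogeneity enters through $\gamma D_h$, and the checkpoints serve to control this term.

## 4 Convergence Analysis

Define
$$\phi_j^i(t)=t+\alpha\sum_{l=0}^{j-1}|t-f^i(y_l)|,\qquad F_j=\sum_i\phi_j^i\circ f^i=f+\alpha\sum_{l=0}^{j-1}D(\cdot,y_l),$$
with $F_0=f$. Each $\phi_j^i$ is convex with slopes in $[1-\delta,1+\delta]$. Hence $\phi^i_j\circ f^i$ is convex, although $D(\cdot,y_l)$ need not be. The bracket in (2) is a subgradient of $\phi_j^i$ at $f^i(z)$. Stage $j$ is therefore the process of Sec. 3 with $h^i=\phi_j^i\circ f^i$.

**Theorem 4.1.** *Let $e_j=F_j(y_j)-\min_XF_j$, and let $M_j$ be the number of events in stage $j$. For $j=1,\dots,J$,*
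$$\mathbb Ee_j\le2^{-j}B,\qquad\mathbb EM_j\le12288\,\frac{n(J+5)}{\gamma^2}.$$
*Moreover, $G_\delta(y_J)\le e_J$ on every run.*

Thm. 2.2 follows by summing over $j$, since $\gamma=\delta/(24J)$ and $12288\cdot24^2<2^{23}$. We add four remarks.

**(i) Synchronous rounds.** Continuous time is not needed. After each broadcast, agent $i$ draws a standard exponential variable $E^i$. It transmits once $\sigma^i\ge E^i\Delta$, where the common threshold $\Delta$ is halved in every round. This send-on-delta rule with private thresholds simulates Alg. 1 exactly. Each step takes $O(\log(n/(\delta\varepsilon)))$ rounds and at most three packets in expectation (App. E).

**(ii) Packet drops.** Suppose that broadcasts are reliable and that each packet of agent $i$ arrives independently with probability $\pi^i>0$. The agent divides its rate by $\pi^i$ and lets its clock run until the next broadcast. The output then has the same distribution as without drops. The expected number of packets grows by a factor of at most $1/\min_i\pi^i$ (App. E). No reset is required.

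**(iii) Server computation.** The tolerances in (4) allow $z$ and $\Sigma$ to be estimated by log-concave sampling (Lovász & Vempala, 2007). Our theorems concern communication and assume that (4) holds.

**(iv) Small networks.** When $N\le n/\delta^2$, one can instead apply the classical center-of-gravity method to the epigraph problem
$$\min\ \sum_it^i\quad\text{subject to}\quad x\in X,\quad t\in[-2B,2B]^N,\quad t^i\ge f^i(x)-f^i(y_0).$$
In each step, the agent of lowest index with a violated constraint reports it. The feasible set fills at least a fraction $4^{-N}$ of $X\times[-2B,2B]^N$, and the objective has range at most $4NB$. The standard volume argument gives error $\varepsilon B$ after $O((N+n)\log(N/\varepsilon))$ events.

## 5 Comparison with Other Protocols

We compare Alg. 1 with all protocols of the following form. In each step, the server either stops and outputs $\hat z\in X$, or broadcasts a message and a finite deadline. Each agent then chooses a waiting time in $[0,\infty]$ and a packet, based on its objective, its random coins and the transcript. The agents with the smallest waiting time transmit, provided that this time is within the deadline. Their identities, waiting time and packets join the public transcript.

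Packets may be arbitrarily large, and broadcasts and silent steps are free. Synchronous rounds are the special case of waiting times in $\{0,\infty\}$. We require protocols to stop almost surely.

We single out three classes.

- A protocol is **deterministic** if it uses no coins. The vanilla protocol of Er et al. (2025) is an example.
- It is **server-scheduled** if an agent's waiting times do not depend on its objective before its first transmission. This includes full participation and every adaptive sampling rule at the server.
- It is **two-level** if it is synchronous and each agent that has not yet transmitted acts as follows. It transmits if a deterministic test of its objective and the transcript succeeds, where the test is the same for all agents. Otherwise it transmits independently with a probability announced by the server. This covers the randomized uplink rule of Er et al. (2025), with a common initialization and a common broadcast.

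**Theorem 5.1.** *Let $X=[-1,1]^n$, $B=2$ and $0<\delta\le1/32$. Suppose a protocol achieves $G_\delta(\hat z)\le\delta B$ with probability at least $0.99$ on every instance satisfying Assumption 2.1. Let $\bar M$ be its worst-case expected number of events.*

*(a) Every such protocol has $\bar M\ge\frac1{64}\min\{N,\ n/(1024\,\delta^2)\}$.*

*(b) If it is deterministic, then $\bar M\ge N/8$.*

*(c) If it is server-scheduled, then $\bar M\ge N/3$.*

*(d) If it is two-level, then $\bar M\ge\sqrt N/7$.*

These bounds also hold for every tolerance smaller than $\delta B$. Alg. 1 meets the hypothesis with $\varepsilon=\delta/100$. Together with Remark (iv), this shows that for $N\ge n$ the optimal number of events is $\min\{N,n/\delta^2\}$, up to logarithmic factors.

Part (c) does not rely on uneven Lipschitz bounds. If all $f^i$ are known to be $1/N$-Lipschitz, it still holds for tolerances below $1/(2N)$. Alg. 1 reaches such a tolerance with $O(n\delta^{-2}\log^4N)$ events.

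## 6 Conclusion

For convex learning over a broadcast channel, the number of events can be bounded in terms of the model dimension and the required accuracy alone. Achieving this requires both randomness and triggers that depend on local data. Without either one, the cost is linear in the number of agents.

**Limitations:** Every agent must listen to each broadcast and evaluate a subgradient. We count packets rather than bits. The server update is far more expensive than an ADMM step, the constants are large, and we report no experiments. The count is below $N$ only when $N$ is large compared with $n/\delta^2$, which Thm. 5.1(a) shows to be unavoidable in the worst case.

**Discussion:** We do not know the correct power of $\log(1/\varepsilon)$. It is also open whether the number of broadcasts can be reduced to about $n$ without increasing the number of events.

## References

Alishahi, M., Munteanu, A., Omlor, S., and Phillips, J. M. Optimal dimension-free sampling for regularized classification. arXiv:2605.23726, 2026.

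Allen-Zhu, Z. How to make the gradients small stochastically. *NeurIPS*, 2018.

Bletsas, A., Khisti, A., Reed, D. P., and Lippman, A. A simple cooperative diversity method based on network path selection. *IEEE J. Sel. Areas Commun.*, 2006.

Borwein, J. M. and Preiss, D. A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions. *Trans. AMS*, 1987.

Chen, T., Giannakis, G., Sun, T., and Yin, W. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

Chen, W., Horváth, S., and Richtárik, P. Optimal client sampling for federated learning. *TMLR*, 2022.

Diakonikolas, I., Gouleakis, T., and Tzamos, C. Distribution-independent PAC learning of halfspaces with Massart noise. *NeurIPS*, 2019.

Er, G. D., Trimpe, S., and Muehlebach, M. Distributed event-based learning via ADMM. *ICML*, 2025. arXiv:2405.10618.

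Feldman, V., Guzmán, C., and Vempala, S. Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*, 2017.

Geoffrion, A. M. Proper efficiency and the theory of vector maximization. *J. Math. Anal. Appl.*, 1968.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D. P., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. *STOC*, 2024.

Han, D., Mo, Y., Wu, J., Weerakkody, S., Sinopoli, B., and Shi, L. Stochastic event-triggered sensor schedule for remote state estimation. *IEEE Trans. Autom. Control*, 2015.

Horstein, M. Sequential transmission using noiseless feedback. *IEEE Trans. Inf. Theory*, 1963.

Levin, A. Yu. On an algorithm for the minimization of convex functions. *Soviet Math. Dokl.*, 1965.

Lovász, L. and Vempala, S. The geometry of logconcave functions and sampling algorithms. *Random Struct. Algorithms*, 2007.

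Makarychev, K. and Makarychev, Y. Certified algorithms: Worst-case analysis and beyond. *ITCS*, 2020.

Marsden, A., O'Carroll, L., Sidford, A., and Zhang, C. Isotropic noise in stochastic and quantum convex optimization. arXiv:2510.20745, 2025.

Munteanu, A., Schwiegelshohn, C., Sohler, C., and Woodruff, D. P. On coresets for logistic regression. *NeurIPS*, 2018.

Paes Leme, R., Podimata, C., and Schneider, J. Density-based algorithms for corruption-robust contextual search and convex optimization. arXiv:2206.07528; extended abstract in *COLT*, 2022.

Sion, M. On general minimax theorems. *Pacific J. Math.*, 1958.

Woodruff, D. P. and Zhang, Q. Tight bounds for distributed functional monitoring. *STOC*, 2012.

Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

Zhao, P. and Zhang, T. Stochastic optimization with importance sampling for regularized loss minimization. *ICML*, 2015.

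## A Derivation of the Dissipation Inequality

We use the following facts from Lovász & Vempala (2007, Sec. 5). One-dimensional marginals of a log-concave distribution are log-concave. A real log-concave variable $\xi_0$ with mean zero and variance one has density at most one. It also satisfies $\mathbb P(|\xi_0|>t)\le e^{1-t}$ for all $t\ge0$.

**Proof of Lemma 3.1.** Let $\xi=d^\top(x-z)$ with $x\sim p$. By (4), we have $|\mathbb E\xi|\le\gamma/16$, and the standard deviation of $\xi$ lies in $[1/2,1]$. The density of $\xi$ is thus at most $2$. It follows that
$$\mathbb E|\xi|\ge\int_0^{1/4}(1-4t)\,dt=\frac18,\qquad\mathbb E\psi_\gamma(\xi)\ge-\frac\gamma{16}+\frac\gamma8=\frac\gamma{16}.\tag{6}$$

Since $\gamma/16<0.01$, the tail bound shows that $|\xi|$ is stochastically dominated by $1.01+E$, with $E$ standard exponential. Hence
$$\mathbb E\big[\xi^2e^{0.01|\xi|}\big]\le e^{0.0101}\Big(\frac{1.01^2}{0.99}+\frac{2.02}{0.99^2}+\frac2{0.99^3}\Big)<6.$$
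We have $|\psi_\gamma(\xi)|\le\frac98|\xi|$ and $\frac98\eta<0.01$. The inequality $e^{-y}\le1-y+\frac12y^2e^{|y|}$ now gives
$$\mathbb Ee^{-\eta\psi_\gamma(\xi)}\le1-\frac{\eta\gamma}{16}+4\eta^2=1-\frac{\eta\gamma}{32}.\qquad\square$$

**Proof of Prop. 3.2.** Number the broadcasts of the stage by $k=0,1,\dots$. Step $k$ begins at time $t_k$, with history $\mathcal F_k$, density $p_k$ and broadcast $(z_k,\Sigma_k)$. It lasts for a time $\tau_k$, until the first clock rings or the horizon is reached. Let $\chi_k=1$ if it ends with an event, and $\chi_k=0$ otherwise. After the horizon we freeze the state and set $\tau_k=\chi_k=0$.

Let $S_k=\sum_i\sigma^i$ and $\bar\tau_k=\mathbb E[\tau_k\mid\mathcal F_k]$. Given $\mathcal F_k$, the step ends with a packet from agent $i$ with probability
$$\int_0^{T-t_k}\sigma^ie^{-S_ks}\,ds=\sigma^i\bar\tau_k.\tag{7}$$

Let $q$ be the uniform density on $(1-\theta)u+\theta X$, and set $V_k=\mathrm{KL}(q\|p_k)$. Each $p_k$ is continuous and positive on $X$, so $0\le V_k<\infty$. Moreover, $V_0=n\ln(1/\theta)$. If agent $i$ sends $d^i=g^i/\sigma^i$, then (3) and Lemma 3.1 give
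$$V_{k+1}-V_k\le\eta\,\mathbb E_{x\sim q}\,\psi_\gamma\big(d^{i\top}(x-z_k)\big)-\frac{\eta\gamma}{32}.$$
If no packet is sent, then $V_{k+1}=V_k$. Averaging with (7) and using the homogeneity of $\psi_\gamma$, we obtain
$$\mathbb E\Big[V_{k+1}-V_k+\frac{\eta\gamma}{32}\chi_k\,\Big|\,\mathcal F_k\Big]\le\eta\bar\tau_k\,\mathbb E_{x\sim q}\sum_i\psi_\gamma\big(g^{i\top}(x-z_k)\big).\tag{8}$$
Agents with $\sigma^i=0$ have $g^i=0$ and contribute zero to the sum.

By the subgradient inequality and the monotonicity of $\psi_\gamma$, the sum in (8) is at most
$$\Psi_k(x):=\sum_i\psi_\gamma\big(h^i(x)-h^i(z_k)\big)=h(x)-h(z_k)+\gamma D_h(x,z_k).$$
The first expression shows that $\Psi_k$ is convex and that $|\Psi_k|\le2B_h$ on $X$. Therefore
$$\mathbb E_{x\sim q}\Psi_k(x)\le(1-\theta)\Psi_k(u)+2\theta B_h\le\Psi_k(u)+4\theta B_h.$$
In particular, (8) shows by induction that every $V_k$ is integrable.

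Sum (8) over $k<K$, use $V_K\ge0$ and $\sum_k\tau_k\le T$, and divide by $\eta$:
$$\frac\gamma{32}\,\mathbb E\sum_{k<K}\chi_k-\mathbb E\sum_{k<K}\tau_k\Psi_k(u)\le\frac n\eta\ln\frac1\theta+4\theta B_hT.$$
The second sum is bounded in absolute value by $2B_hT$. Thus $\mathbb EM<\infty$, and the stage reaches its horizon after finitely many steps almost surely. Letting $K\to\infty$, monotone and dominated convergence give (5). $\square$

## B Proof of Thm. 4.1

We first show how small distortions of the losses turn into weights.

**Lemma B.1.** *Let $a^1,\dots,a^N$ be continuous and convex on $X$, and let $0\le\beta\le1$. Suppose that all difference quotients of $\phi^i:\mathbb R\to\mathbb R$ lie in $[1-\beta,1+\beta]$. If $y\in X$ minimizes $\sum_i\phi^i\circ a^i$ up to an error $e$, then for some $w\in W_\beta$ it minimizes $\sum_iw^ia^i$ up to the same error.*

*Proof.* For all $s$ and $t$,
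$$\phi^i(s)-\phi^i(t)\le\max_{|w^i-1|\le\beta}w^i(s-t).$$
Hence
$$\min_{x\in X}\max_{w\in W_\beta}\sum_iw^i\big(a^i(x)-a^i(y)\big)\ge-e.$$
The function is continuous, convex in $x$ and linear in $w$, and both sets are compact and convex. By the minimax theorem (Sion, 1958), the minimum and maximum can be exchanged. A maximizing $w$ has the required property. $\square$

Applying the lemma with $a^i=f^i$ and $\phi^i=\phi_J^i$ gives $G_\delta(y_J)\le e_J$. It remains to bound $e_j$ and $M_j$.

Condition on the history before stage $j$, which fixes $F_j$ and $e_{j-1}$. Let $u$ minimize $F_j$. We have $F_j=F_{j-1}+\alpha D(\cdot,y_{j-1})$, so $F_j$ and $F_{j-1}$ agree at $y_{j-1}$. For every $x\in X$,
$$F_{j-1}(x)\ge F_{j-1}(y_{j-1})-e_{j-1}=F_j(y_{j-1})-e_{j-1}\ge F_j(u)-e_{j-1}.$$
Subtracting this from $F_j(x)$ gives
$$\alpha D(x,y_{j-1})\le F_j(x)-F_j(u)+e_{j-1}.$$
We apply this bound at $x$ and at $u$. The triangle inequality for $D$ then yields
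$$\alpha D(x,u)\le F_j(x)-F_j(u)+2e_{j-1}.\tag{9}$$

For $h^i=\phi_j^i\circ f^i$ we have $D_h\le\frac32D$, so we may take $B_h=\frac32B$. Since $\gamma=\alpha/24$, inequality (9) implies
$$F_j(x)-F_j(u)-\gamma D_h(x,u)\ge\frac{15}{16}\big(F_j(x)-F_j(u)\big)-\frac{e_{j-1}}8.\tag{10}$$

Let $b_j=2^{-j}B$ and $\theta=2^{-J-5}$. By (1),
$$\frac n\eta\ln\frac1\theta\le\frac{n(J+5)}\eta=\frac{T_jb_j}4,\qquad4\theta B_h\le\frac{b_j}4.$$
Insert these bounds and (10) into (5). By Jensen's inequality, the time average of $F_j(z(t))-F_j(u)$ is at least $e_j$. Taking the expectation over the earlier stages gives
$$\frac\gamma{32}\,\mathbb EM_j+\frac{15}{16}\,T_j\,\mathbb Ee_j\le T_j\Big(\frac{b_j}2+\frac{\mathbb Ee_{j-1}}8\Big).\tag{11}$$

We have $e_0\le B=b_0$. If $\mathbb Ee_{j-1}\le b_{j-1}=2b_j$, then the right side of (11) is at most $\frac34T_jb_j$. Both terms on the left are nonnegative. Hence $\mathbb Ee_j\le\frac45b_j\le b_j$ and
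$$\mathbb EM_j\le\frac{24\,T_jb_j}\gamma=\frac{96\,n(J+5)}{\eta\gamma}=12288\,\frac{n(J+5)}{\gamma^2}.$$
The theorem follows by induction on $j$. $\square$

## C Proofs of Cor. 2.3 and Thm. 2.4

**Proof of Cor. 2.3.** Write $G=G_\delta(\hat z)$ and $\mathcal E=f(\hat z)-f_*$. Let $w$ attain the minimum in the definition of $G$.

(a) Adding constants to the $f^i$ changes none of $G$, $\mathcal E$ and $\Gamma$. We may thus assume that $\min_Xf^i=0$ for all $i$, so that $f_*=\Gamma$. Then
$$(1-\delta)f(\hat z)\le f_w(\hat z)\le f_w(x_*)+G\le(1+\delta)\Gamma+G.$$
Since $\delta\le1/2$, this gives $\mathcal E\le4\delta\Gamma+2G$.

(b) Let $v=\hat z-x_*$ and $r^i=f^i(\hat z)-f^i(x_*)-\nabla f^i(x_*)^\top v\ge0$. Optimality of $x_*$ gives $\nabla f(x_*)^\top v\ge0$. Therefore
$$G\ge f_w(\hat z)-f_w(x_*)\ge(1-\delta)\sum_ir^i+\nabla f(x_*)^\top v-\delta H\|v\|\ge\frac{\mathcal E}2-\delta H\|v\|.$$
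Strong convexity gives $\|v\|\le\sqrt{2\mathcal E/m}$, and so $\delta H\|v\|\le\mathcal E/4+2\delta^2H^2/m$. Thus $\mathcal E\le4G+8\delta^2H^2/m$.

In both parts, we take expectations and apply Thm. 2.2. $\square$

**Proof of Thm. 2.4.** Start from any $x_0\in X$. Given $x_k$, define the convex functions
$$a^i(x)=f^i(x)-f^i(x_k)+\tfrac{\ell^i}2|x-x_k|^2.$$
The functions $\psi_{2\delta}\circ a^i$ satisfy Assumption 2.1 with the constant $B'$. Let $x_{k+1}$ be the output of Alg. 1 on these functions, with $\varepsilon=B/(5KB')$. For some $w\in W_\delta$, this point minimizes $\sum_iw^i\psi_{2\delta}\circ a^i$ up to an error $G_k$, where $\mathbb EG_k\le B/(5K)$.

Let $\phi^i=w^i\psi_{2\delta}$. Since $(1-\delta)(1+2\delta)\ge1\ge(1+\delta)(1-2\delta)$, we have $\phi^i(t)\ge t$ for all $t$. Comparing $x_{k+1}$ with $x_k$, where every $a^i$ vanishes, gives
$$f(x_{k+1})-f(x_k)+\tfrac\ell2|x_{k+1}-x_k|^2\le G_k.\tag{12}$$

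The slopes of $\phi^i$ lie in $[1-4\delta,1+4\delta]$. By Lemma B.1, there is $v\in W_{4\delta}$ such that $x_{k+1}$ minimizes $\sum_iv^ia^i$ up to $G_k$. As $\sum_iv^i\ell^i\le2\ell$, every $x\in X$ satisfies
$$\begin{aligned}f_v(x_{k+1})&\le f_v(x)+\ell|x-x_k|^2+G_k\\&\le f_v(x)+2\ell|x-x_{k+1}|^2+2\ell|x_{k+1}-x_k|^2+G_k.\end{aligned}$$
With (12), this gives $R(x_{k+1})\le4\big(f(x_k)-f(x_{k+1})\big)+5G_k$. Summing over $k<K$ and taking expectations bounds the total by $4B+B$. The number of events follows from Thm. 2.2. $\square$

## D Proof of Thm. 5.1

Fix all coins. Two properties follow by induction over the steps.

**(P1)** The inputs that produce a given transcript form a product set. Indeed, each step constrains each agent separately: it must either transmit the recorded packet at the recorded time, or wait beyond the end of the step.

**(P2)** If two inputs differ only at agent $i$, and this agent transmits in neither run, then the transcripts coincide.

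**Part (a).** The instance is a direct sum of gap-majority problems, a standard source of lower bounds (Woodruff & Zhang, 2012). Set
$$r=\min\{n,N\},\qquad k=\min\big\{\lfloor N/r\rfloor,\ \lfloor1/(1024\,\delta^2)\rfloor\big\}.$$
Then $k\ge1$, $\delta\sqrt k\le1/32$, and $rk\ge\frac12\min\{N,n/(1024\,\delta^2)\}$.

Form $r$ disjoint groups of $k$ agents. Agent $i$ in group $j$ receives $f^i(x)=b^ix_j/(rk)$, where the $b^i$ are independent uniform signs. All other agents receive the zero function. Let $S_j$ be the sum of the signs in group $j$, and let $Y=-\sum_jS_j\hat z_j$. Then
$$\sum_j|S_j|-Y=rk\,\big(f(\hat z)-f_*\big).\tag{13}$$

*Accuracy forces $\mathbb EY$ to be large.* We always have $f(\hat z)-f_*\le G_\delta(\hat z)+\delta D(\hat z,x_*)$. When the protocol succeeds, (13) is therefore at most $4\delta rk\le r\sqrt k/8$. When it fails, (13) is at most $2\sum_j|S_j|$.

By Cauchy–Schwarz, $\mathbb E[|S_j|\mathbf 1_{\rm fail}]\le0.1\sqrt k$. By Hölder's inequality, $\mathbb ES_j^2=k$ and $\mathbb ES_j^4\le3k^2$ imply $\mathbb E|S_j|\ge\sqrt{k/3}$. Hence
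$$\mathbb EY\ge r\sqrt k\,\Big(\frac1{\sqrt3}-\frac18-\frac15\Big)\ge\frac{r\sqrt k}4.\tag{14}$$

*Few events force $\mathbb EY$ to be small.* Let $\Pi$ consist of the coins and the transcript, and let $m^i(\Pi)=\mathbb E[b^i\mid\Pi]$. By (P1), the signs are independent given $\Pi$. Thus $\mathbb E[m^im^{i'}]=\mathbb E[b^ib^{i'}]=0$ for $i\ne i'$.

Let $\Pi^\pm$ be the value of $\Pi$ when $b^i$ is set to $\pm1$ and everything else is unchanged. By (P2),
$$\begin{aligned}\mathbb E(m^i)^2=\mathbb E[m^ib^i]&=\tfrac12\,\mathbb E\big[m^i(\Pi^+)-m^i(\Pi^-)\big]\\&\le\mathbb P(\Pi^+\ne\Pi^-)\le2\,\mathbb P(i\text{ transmits}).\end{aligned}$$
The output is a function of $\Pi$, and $|\hat z_j|\le1$. Therefore
$$\mathbb EY\le\sum_j\mathbb E\Big|\sum_{i\text{ in group }j}m^i\Big|\le\Big(r\sum_i\mathbb E(m^i)^2\Big)^{1/2}\le\sqrt{2r\bar M}.$$
Together with (14), this gives $\bar M\ge rk/32$, which proves (a).

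**Part (b).** Let $f^i(x)=b^ix_1/N$. We choose the signs during the run, starting with all agents free. In each step, let $\tau$ be the smallest waiting time among the fixed agents and the free agents under either sign. If $\tau$ is within the deadline, we fix each free agent that can attain $\tau$ to a sign that does so. Every agent fixed in this way transmits.

The transcript remains consistent with every choice of the free signs. After the last sign has been fixed, the construction follows the run on an actual input, so it stops.

Suppose there are at most $N/8$ events. Then at most $N/8$ agents are fixed. Give all free agents a sign $s$ with $s\hat z_1\ge0$. For every $w\in W_\delta$, we have $f_w(x)=cx_1$ with
$$sc\ge\tfrac12\cdot\tfrac78-\tfrac32\cdot\tfrac18=\tfrac14.$$
Hence $G_\delta(\hat z)\ge1/4>\delta B$, a contradiction.

**Parts (c) and (d).** Choose a uniform set $A$ of $k$ agents and an independent uniform sign $b$. Give the agents in $A$ the function $bx_1/k$, and all others the zero function. We compare this run with the *null run*, which uses the same coins and has all functions equal to zero.

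The null output $\hat z^0$ is independent of $b$, so $b\hat z_1^0\ge0$ with probability at least $1/2$. If this happens and the two transcripts agree, then $G_\delta(\hat z)\ge1-\delta$, and the protocol fails. Therefore
$$\mathbb P(\text{the transcripts differ})\ge0.49.\tag{15}$$
The null run is also independent of $A$. So some agent of $A$ transmits in the null run with probability at most $k\bar M/N$.

For (c), take $k=1$. If the chosen agent is silent in the null run, its waiting times are the same in both runs, and the transcripts agree. Thus $\bar M/N\ge0.49$. Replacing $bx_1$ by $bx_1/N$ proves the remark after Thm. 5.1.

For (d), take $k=\lceil\sqrt N\rceil$. Realize each random transmission by comparing a private uniform variable with the announced probability. Suppose that all agents of $A$ are silent in the null run. While the transcripts agree, none of their uniform variables causes a transmission. A first disagreement can then occur only because the test succeeds for an agent of $A$. These agents have the same objective, so all $k$ of them transmit. By Markov's inequality, this has probability at most $\bar M/k$. Now (15) gives
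$$0.49\le\frac{k\bar M}N+\frac{\bar M}k\le\frac{3\bar M}{\sqrt N},$$
which proves (d). $\square$

## E Synchronous Rounds and Communication Failures

**Synchronous rounds.** In the notation of (6), the positive part of $\xi$ has mean $(\mathbb E|\xi|+\mathbb E\xi)/2\ge1/32$. For the packet of agent $i$, we have $\sigma^i\xi\le h^i(x)-h^i(z)$. The total rate therefore satisfies
$$S=\sum_i\sigma^i\le32\,\mathbb E_{x\sim p}D_h(x,z)\le48B.$$

Let $\tau^i=E^i/\sigma^i$ be the first ring of agent $i$. Use the thresholds $\Delta=48B,24B,12B,\dots$ in successive rounds. Agent $i$ sends its packet together with $\tau^i$ once $\tau^i\le1/\Delta$. The step ends after the first round in which a packet arrives or $1/\Delta$ reaches the remaining time. The server keeps the packet with the smallest $\tau^i$, if that time is within the horizon. This reproduces a step of Alg. 1 in at most $2+\log_2(48BT_J)$ rounds.

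If $S=0$, nobody transmits. Otherwise let $\tau=\min_i\tau^i$, so that $\mathbb E\tau=1/S$. Every further sender has $\tau<\tau^i\le\max\{1/(48B),2\tau\}$. By memorylessness, the expected number of further senders is at most
$$S\Big(\frac1{48B}+\mathbb E\tau\Big)\le2.$$

**Communication failures.** Agent $i$ sends packets as a Poisson process of rate $\sigma^i/\pi^i$. Independent drops split it into two independent Poisson processes. The delivered packets have rate $\sigma^i$, and the lost packets have rate $\sigma^i(1/\pi^i-1)$. The server sees only the first process, so its trajectory has the same distribution as in Alg. 1.

By (7), step $k$ contains $\bar\tau_k\sum_i\sigma^i$ delivered packets in conditional expectation. Including the lost packets, it contains $\bar\tau_k\sum_i\sigma^i/\pi^i$. Summing over the steps gives the factor $1/\min_i\pi^i$. $\square$
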